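\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}_\star}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\fit}{fit}

\title{Leveraging Confounded and Adaptive Offline Data in Latent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear latent contextual bandit, the reward parameters of all users lie in a $d_K$-dimensional subspace of $\R^{d_A}$, and learning this subspace offline reduces regret online. Existing guarantees for this model need data that resembles a randomized trial. We allow contexts and actions to depend in any unknown way on the user's hidden state, on earlier rewards and on earlier users, provided the features are subgaussian and keep some variance in every direction. At constant noise level and conditioning, we give a polynomial-time algorithm that learns the subspace to Frobenius error $\Delta$ from trajectories of length $O(d_K\log(d_K/\Delta))$, independent of $d_A$, using $\tO(d_Ad_K^2/\Delta^2)$ rewards in total. This total is optimal up to logarithms even for randomized trials. The length is optimal up to a constant for small $\Delta$, even with infinitely many trajectories. We obtain a threshold for the value of offline data at a large online horizon $T$. Trajectories of length $Cd_K\log T$ reduce regret to $\tO(d_K\sqrt T)$, while any number of trajectories of length $\frac1{40}d_K\log T$ can leave it at $\Omega(d_A\sqrt T)$. Finally, we extend the offline guarantee to general function classes.
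\end{abstract}

\section{Introduction}

A recommender system or a clinic meets many users, each of them briefly. Users differ through a hidden state, such as a taste profile or an undiagnosed condition. Latent bandits \cite{maillard,hong} model this situation, and their appeal is that records of past users can shorten the exploration needed for a new one. Kausik, Tan and Tewari \cite{ktt} made this precise for \emph{linear latent contextual bandits}. They learn the subspace of reward parameters from $N$ offline trajectories of length $H$, and use it to lower regret from $d_A\sqrt T$ towards $d_K\sqrt T$.

Their analysis needs independent contexts, and actions that ignore both the hidden state and past rewards. Most logs violate this in two ways. They are \emph{confounded}, because users and doctors act on information that is never recorded. They are also \emph{adaptive}, because what is tried next depends on what worked before. Together, these are a classical obstacle in panel econometrics, where they can destroy identification \cite{chamberlain}. Very long trajectories would let us fit each user separately, but the regime of interest is $H\ll d_A$.

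We determine how long trajectories must be for such logs to be useful. The answer is $d_K$ times a logarithm. Beyond this length, confounding and adaptivity cost only logarithmic factors in sample size. With the noise level and conditioning treated as constants, our contributions are as follows.

\begin{itemize}
\item \textbf{Offline method:} COLD learns the latent subspace in polynomial time from trajectories of length $O(d_K\log(d_K/\Delta))$. It needs no propensities, stationarity, separation between users or warm start (Theorem~\ref{thm:cold}).
\item \textbf{Online guarantee:} With $H=O(d_K\log T)$ and polynomially many trajectories, an efficient algorithm attains regret $\tO(d_K\sqrt T)$, as if the subspace were known (Theorem~\ref{thm:online}).
\item \textbf{Lower bounds:} The trajectory length and the sample size of COLD are both optimal. The length bound holds even when the behavior policy is within $5\%$ of uniform (Theorem~\ref{thm:lower}).
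\item \textbf{Generality:} Logarithmic length also suffices for nonlinear representations from any finite class, with no subgaussian condition on the features (Theorem~\ref{thm:general}).
\end{itemize}

\textbf{Related work.} Our results draw on four lines of research.
\begin{itemize}
\item \textbf{Latent bandits with offline data.} The closest work is \cite{ktt}. We take from it the model and the idea of multiplying estimates from two parts of a trajectory. Tennenholtz et al.\ \cite{tennenholtz} study confounded logs of a single bandit with partly hidden contexts.
\item \textbf{Multi-task representation learning.} Rates for shared subspaces are studied in \cite{tripuraneni,niu,cai}. Niu et al.\ \cite{niu} allow task-specific covariances, but need independent samples and assume that the \emph{covariance-weighted} parameters share a subspace. The efficient method of Zhang et al.\ \cite{dfw} handles non-isotropic, mixing data, but needs a warm start and at least $d_A$ samples per task. Shorter tasks are treated in \cite{zhang2} through empirical risk minimization.
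\item \textbf{Panel data with feedback.} Least squares has a bias, typically of order $1/H$, that no number of users removes \cite{nickell}. A user-specific intercept can be filtered out \cite{arellano}, but with user-specific slopes identification can fail \cite{chamberlain}. See \cite{bonhomme} for a recent survey. Our bounds quantify this failure for a high-dimensional common parameter.
\item \textbf{Tools we borrow.} Our estimate inside a known subspace is a form of $W$-decorrelation \cite{deshpande}, or equivalently gradient descent on the reversed trajectory \cite{kowshik}. Our second statistic is an online form of partialling out \cite{robinson}. We analyze both with the energy inequality of the LMS filter \cite{hassibi}. Working with more dimensions than necessary to overcome ill-conditioning follows \cite{jain}. Our splitting of a gradient into a short part and a flat part is in the spirit of \cite{kelner}.
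\end{itemize}

\section{Linear Latent Bandits With Confounded Logs}

There is a known feature map $\phi:\mathcal X\times\mathcal A\to\R^{d_A}$ and an unknown subspace $\U$ of dimension $d_K$, with orthogonal projector $P_\star$. Each user has a parameter $\beta\in\U$ and mean rewards $\phi(x,a)^\top\beta$.

\begin{definition}
A \emph{confounded and adaptive log} consists of $N$ trajectories of length $H$, generated one after another. The increasing $\sigma$-fields $\F_{n,h}$ contain everything, observed or not, up to step $h$ of trajectory $n$. The parameter $\beta_n$ has a fixed law, is independent of $\F_{n-1,H}$, and is $\F_{n,0}$-measurable. The log records $\phi_{n,h}=\phi(x_{n,h},a_{n,h})$ and $r_{n,h}=\phi_{n,h}^\top\beta_n+\epsilon_{n,h}$, where
\[
\E[e^{t\epsilon_{n,h}}\mid \F_{n,h-1},\phi_{n,h}]\le e^{t^2\sigma^2/2}\qquad\text{for all }t\in\R .
\]
\end{definition}

We drop the index $n$ when discussing one trajectory, and take $\sigma\ge1$ and $\kappa\ge2$ throughout. The next assumption is our only restriction on how contexts and actions arise.

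\begin{assumption}[Overlap]\label{as:overlap}
For every unit vector $u$,
\[
\E[(u^\top\phi_h)^2\mid\F_{h-1}]\ge 1/\kappa
\qquad\text{and}\qquad
\E[\exp((u^\top\phi_h)^2)\mid\F_{h-1}]\le 3/2 .
\]
\end{assumption}

\begin{assumption}[Latent coverage]\label{as:cover}
We have $\|\beta\|\le1$, and $\Lambda:=\E[\beta\beta^\top]$ satisfies $\frac1{\kappa d_K}P_\star\preceq\Lambda\preceq\frac{\kappa}{d_K}P_\star$.
\end{assumption}

The constant $3/2$ only fixes the scale, since features and rewards can be divided by a common factor. It implies that the conditional second and fourth moments of $u^\top\phi_h$ are at most $1$.

\paragraph{Diverse contexts allow every behavior policy.} Suppose there are $A$ actions and, given $\F_{h-1}$, each vector $\phi(x_h,a)$ is Gaussian with identity covariance and a mean of norm at most $1$, as in smoothed analysis \cite{kannan}. The means may depend on $\beta$ and on the history. Whichever action is chosen, summing over actions gives $\Pr(|u^\top\phi_h|\le t)\le At$ and $\E\exp((u^\top\phi_h)^2/8)\le2A$, conditionally on $\F_{h-1}$. After rescaling, Assumption~\ref{as:overlap} holds with $\kappa=O(A^2\log 2A)$. The log may thus come from a greedy algorithm, or from an expert who knows $\beta$.

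\paragraph{Relation to an earlier impossibility result.} Lemma 1 of \cite{ktt} gives three examples of confounded logs. In the first two, each trajectory sees one feature direction, so Assumption~\ref{as:overlap} fails. In the third, the two instances agree on single steps but not on trajectories, since the features $e_1$ and $e_2$ share a trajectory in only one of them. None of these conflicts with our results.

\paragraph{Additional notation.} We write $P_W$ for the projector onto a subspace $W$, and $\|\cdot\|$ for Euclidean and operator norms. The letter $C$ denotes universal constants, and $X\lesssim Y$ means $X\le\kappa^CY$. The notation $\tO$ hides polylogarithmic factors.

\section{Estimating Latent Subspaces From Confounded Logs}

Two things go wrong with the usual estimators. Averages of $\phi_hr_h$ estimate $\beta$ multiplied by an unknown user-specific matrix, which need not preserve $\U$. Least squares would remove this matrix, but the weight it gives to $r_h$ depends on later features, and these depend on $\epsilon_h$.

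\paragraph{How can we average without bias?} We choose the weight of $r_h$ using only $\phi_1,\dots,\phi_h$, and let later weights repair the imbalance left by earlier ones. Fix a candidate subspace $W$ with projector $P$, and a step size $\eta$. Replace $(\phi_h,r_h)$ by $(0,0)$ whenever $\eta\|P\phi_h\|^2>1$, and put $z_h=P\phi_h$. Given a matrix $Q_0$ and target vectors $y_h$, define weights $w_h$ by
\begin{equation}\label{eq:rec}
w_h=y_h-Q_{h-1}z_h,\qquad Q_h=Q_{h-1}+\eta\,w_hz_h^\top .
\end{equation}
We cut each trajectory into three blocks of length $L=\lfloor H/3\rfloor$ and run \eqref{eq:rec} in two ways.
\begin{itemize}
\item On block 1, take $Q_0=-P$ and $y_h=0$, and set $b=\eta\sum_hw_hr_h\in W$. This estimates $P\beta$. The same computation on block 2 gives $b'$.
\item On blocks 2 and 3 together, take $Q_0=0$, with $y_h=(I-P)\phi_h$ in block 2 and $y_h=0$ in block 3. Set $g=\frac1L\sum_hw_hr_h\in W^\perp$.
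\end{itemize}
During block 3, the imbalance $Q_h$ decays exponentially. Hence $g$ has an exponentially small mean when $\beta\in W$. The key fact is that otherwise $g$ is positively correlated with $(I-P)\beta$, however the feature covariances vary along the trajectory.

\paragraph{On moving and growing the subspace.} Regressing $g$ on $b$ shows how to rotate $W$ towards the directions of $\U$ that it nearly contains. Directions far from $W$ are invisible to this regression, but they force large eigenvalues in $\E[gg^\top]$, and we add the corresponding eigenvectors to $W$. Some of these are spurious. However, their number is at most proportional to the current error, which falls geometrically. So $\dim W$ stays of order $d_K$, and this keeps the required trajectories short.

For large universal constants $C_1\ll C_2$, the parameters are
\begin{gather*}
\mu=\frac1{2\kappa},\qquad\lambda=\frac1{\kappa d_K},\qquad\alpha=\kappa^{-C_1},\qquad\rho=\alpha^2\lambda,\qquad\tau=\alpha^4\lambda,\\
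\gamma=\frac{\kappa^{-C_2}\Delta}{\sqrt{d_K}},\qquad\eta=\frac{8\log(1/\gamma)}{\mu^3L},\qquad J=\Big\lceil\frac{8\log(1/\gamma)}{\alpha\mu}\Big\rceil .
\end{gather*}

\begin{algorithm}[htbp]
\caption{Subspace estimation from Confounded Offline Latent bandit Data (COLD)}
\begin{algorithmic}[1]
\STATE \textbf{Split} the log into $J+1$ consecutive batches of equal size, and set $W\gets\{0\}$.
\FOR{$j=1,\dots,J$}
\STATE \textbf{Compute} $b$ and $g$ relative to $W$ for every trajectory in batch $j$.
\STATE \textbf{Average} $bb^\top$, $gb^\top$ and $gg^\top$ over the batch to get $\hat M_{bb}$, $\hat M_{gb}$ and $\hat M_{gg}$.
\STATE \textbf{Let} $V$ be the span of the eigenvectors of $\hat M_{gg}$ with eigenvalue above $3\tau$.
\STATE \textbf{Update} $W\gets\big(I+\alpha\hat M_{gb}(\hat M_{bb}+\rho I)^{-1}\big)W+V$.
\ENDFOR
\STATE \textbf{Average} $\frac12(bb'^\top+b'b^\top)$ over the last batch, relative to the final $W$.
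\RETURN the projector $\hat P$ onto the top $d_K$ eigenvectors of this average.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for COLD]\label{thm:cold}
Let Assumptions~\ref{as:overlap} and~\ref{as:cover} hold, and let $\Delta,\delta\in(0,1]$. If
\[
H\ge\kappa^C\sigma^2d_K\log\frac{2d_K}{\Delta}
\qquad\text{and}\qquad
N\ge\kappa^C\Big(1+\frac{\sigma^2d_A}{H}\Big)\frac{d_K^2}{\Delta^2}\log^C\frac{3\sigma d_A}{\Delta\delta},
\]
then $\|\hat P-P_\star\|_F\le\Delta$ with probability at least $1-\delta$. COLD uses $O(NHd_A^2)$ arithmetic operations and $O(J)$ decompositions of $d_A\times d_A$ matrices.
\end{theorem}

The factor $\sigma^2$ in the length is not needed statistically.

\begin{proposition}[Any noise level]\label{prop:noise}
Under the same assumptions, an inefficient estimator achieves the same guarantee once $H\ge\kappa^Cd_K\log(2\sigma d_K/\Delta)$, with $N$ polynomial in $\kappa,\sigma,d_A,1/\Delta$ and $\log(1/\delta)$.
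\end{proposition}

Both results are proved in Appendices~\ref{app:weights} and~\ref{app:cold}.

\section{Confounded Data Accelerates Online Learning}

Online, a new user has an arbitrary $\beta_\star\in\U$ with $\|\beta_\star\|\le1$. Contexts may be adversarial, the noise is conditionally $\sigma$-subgaussian, and the online features satisfy $\|\phi\|\le B$ and $|\phi^\top\beta_\star|\le1$, where $B\ge1$. The regret is
\[
\Reg_T=\sum_{t=1}^T\Big(\max_a\phi(x_t,a)^\top\beta_\star-\phi(x_t,a_t)^\top\beta_\star\Big).
\]
As in LowOFUL \cite{jun}, we shrink the directions outside the estimated subspace. We run LinUCB \cite{abbasi} on the features
\[
\psi=\hat P\phi+\frac{\Delta}{\sigma\sqrt{d_K}}(I-\hat P)\phi ,
\]
and restart it every $T_0=\min\{T,\lceil(\sigma d_K/(B\Delta))^2\rceil\}$ rounds. The confidence radius is given in Appendix~\ref{app:online}.

\begin{theorem}[End-to-end regret]\label{thm:online}
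Under the conditions of Theorem~\ref{thm:cold}, with probability at least $1-2\delta$,
\[
\Reg_T=\tO\big(\sigma d_K\sqrt T+B\Delta T\big).
\]
In particular, polynomially many trajectories of length $\kappa^C\sigma^2d_K\log(2d_KBT)$ give regret $\tO(\sigma d_K\sqrt T)$.
\end{theorem}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $3\le d_K<d_A$ and $H\ge1$. Consider the action set $\{\pm\frac12\}^{d_A}$ with no contexts, and put
\[
\Delta_H=(320\,d_K^3)^{-2}\exp(-10H/d_K).
\]
\begin{enumerate}
\item[(i)] \textbf{Length.} There is a family of instances with rewards in $\{\pm1\}$, satisfying Assumptions~\ref{as:overlap} and~\ref{as:cover} with $\kappa=5$ and $\sigma=1$, whose logs all have the same law. All action probabilities are within $5\%$ of uniform. For every $N$, every estimator has $\|\hat P-P_\star\|_F>\Delta_H$ with probability at least $1/2$ on some instance. Every learner has
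\[
\E\Reg_T\ge\tfrac18\min\big\{\Delta_HT,\ (d_A-d_K)\sqrt T\big\}
\]
on some instance, for some $\beta_\star$ in the support of its users.
\item[(ii)] \textbf{Sample size.} Let the behavior policy be uniform and the noise $\mathcal N(0,\sigma^2)$. For every estimator there is an instance with $\kappa=5$ on which, with probability at least $1/4$,
\[
\|\hat P-P_\star\|_F^2\ge\frac1{32}\min\Big\{1,\ \frac{\sigma^2d_K^2(d_A-d_K)}{NH}\Big\}.
\]
\end{enumerate}
\end{theorem}

In part (i), the behavior policy hides a tilt of the subspace by leaking a little information about the latent state through each action. The leak must grow by a factor of about $1+1/d_K$ per step, so a tilt of size $e^{-O(H/d_K)}$ can be hidden for $H$ steps. The proof is in Appendix~\ref{app:lower}.

Take $\kappa$ and $\sigma$ constant and $d_A\ge2d_K$. By part (i), any error $\Delta\le(320d_K^3)^{-4}$ requires $H\ge\frac1{20}d_K\log(1/\Delta)$, which matches Theorem~\ref{thm:cold} up to a constant. By part (ii), the sample size in Theorem~\ref{thm:cold} is optimal up to logarithms when $H\le d_A$. Finally, if $T\ge d_A^4(320d_K^3)^8$ and $H\le\frac1{40}d_K\log T$, the regret is $\Omega(d_A\sqrt T)$, the rate with no offline data. With Theorem~\ref{thm:online}, this places the threshold at
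\[
H=\Theta(d_K\log T).
\]

\section{How General Is the Method?}

The weights \eqref{eq:rec} do not need a known ambient feature space. Let user $n$ have a mean reward function $f_n:\mathcal X\times\mathcal A\to[-1,1]$, drawn in the same way as $\beta_n$. Rewards lie in $[-1,1]$, and $\E[r_h\mid\F_{h-1},x_h,a_h]=f(x_h,a_h)$. Let $\nu$ be a known distribution on $\mathcal X\times\mathcal A$, and let $\FF$ be a finite family of finite-dimensional subspaces of $L^2(\nu)$.

\begin{theorem}[General function classes]\label{thm:general}
Suppose that $f$ lies in an unknown $F_\star\in\FF$, and that $\E\langle f,u\rangle^2\ge\lambda\|u\|^2$ for all $u\in F_\star$, where $\lambda\in(0,1]$. Suppose that the law of $(x_h,a_h)$ given $\F_{h-1}$ lies between $\nu/\kappa$ and $\kappa\nu$. For $\Delta,\delta\in(0,1]$, if
\[
H\ge\frac{\kappa^C}{\lambda}\log\frac2{\lambda\Delta}
\qquad\text{and}\qquad
N\ge\frac{\kappa^C}{\lambda^{3/2}\Delta^2}\log\frac2{\lambda\Delta}\,\log\frac{2|\FF|}\delta,
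\]
then there is an estimator $\hat F\in\FF$ with $\|(I-P_{\hat F})P_{F_\star}\|_F\le\Delta$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. With well-spread users, $1/\lambda$ is of order $\dim F_\star$. The length depends on neither the class nor the number of contexts and actions.

The theorem also applies to latent MDPs. Append an independent random test function $V_h$, bounded by $1$, to the state $x_h$, and use $V_h(x_{h+1})$ as the reward. Its mean is linear in the user's transition kernel. Suppose that $t_0$ steps after any history, the state-action law is within a factor $\kappa$ of a known distribution. Then keeping one transition in every $t_0+1$ gives the required overlap, even though the states depend on the user.

\section{Discussion, Limitations and Further Work}

Under overlap, short confounded and adaptive logs are nearly as informative about the latent subspace as a randomized trial. Several limitations remain. The efficient algorithm needs a length proportional to $\sigma^2$. This matters if features have unit norm and the noise is constant, since $\sigma^2$ is then of order $d_A$ after rescaling, and only Proposition~\ref{prop:noise} gives short trajectories. We do not know whether this gap is computational. The estimator in Theorem~\ref{thm:general} enumerates the class. We have not optimized the powers of $\kappa$, we do not claim that the regret is optimal in $N$, and we report no experiments. An oracle-efficient version of Theorem~\ref{thm:general} is a natural next step.

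\appendix

\section{Properties of the Weights}\label{app:weights}

In the appendices, $d=d_A$ and $k=d_K$. All spaces are standard Borel, so regular conditional laws exist. Fix $W$, and write $\beta_\perp=(I-P)\beta$ and $v_h=\phi_h^\top\beta_\perp$. We number the steps of each run of \eqref{eq:rec} from $1$, and $\E_0$ conditions on everything before the run. Since $r_h=z_h^\top\beta+v_h+\epsilon_h$ and $\eta w_hz_h^\top=Q_h-Q_{h-1}$, we have $b=\bar b+\xi_b$ and $g=\bar g+\xi_g$, where
\begin{align}
\bar b&=P\beta+Q_L\beta+\eta\sum_{h\le L}w_hv_h,&\xi_b&=\eta\sum_{h\le L}w_h\epsilon_h,\label{eq:b}\\
\bar g&=\frac{Q_{2L}\beta}{\eta L}+\frac1L\sum_{h\le2L}w_hv_h,&\xi_g&=\frac1L\sum_{h\le2L}w_h\epsilon_h.\label{eq:g}
\end{align}
For a vector $u$, put $q_h=Q_h^\top u\in W$ and $\omega_h=u^\top w_h$. In the run defining $g$, let $\Phi$ be the matrix with rows $\phi_1^\top,\dots,\phi_L^\top$.

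\begin{lemma}[Energy]\label{lem:energy}
If $\eta\|z_h\|^2\le1$ for all $h$, then for every $u$,
\begin{equation}\label{eq:energy}
\|q_h\|^2-\|q_{h-1}\|^2\le\eta\big(2\omega_h\,u^\top y_h-\omega_h^2\big)=\eta\big((u^\top y_h)^2-(q_{h-1}^\top z_h)^2\big).
\end{equation}
\begin{enumerate}
\item[(a)] If $y_h=0$ for all $h>a$, then $\eta\sum_{h>a}\omega_h^2\le\|q_a\|^2$.
\item[(b)] In the run defining $g$, if $u\in W^\perp$, then $\sum_{h\le2L}\omega_h^2\le4\|\Phi u\|^2$ and $\|q_L\|^2\le\eta\|\Phi u\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $q_h=q_{h-1}+\eta\omega_hz_h$ and $q_{h-1}^\top z_h=u^\top y_h-\omega_h$. Expanding $\|q_h\|^2$ gives \eqref{eq:energy}, and summing gives (a). In (b), $q_0=0$. Summing the first form gives $\sum\omega_h^2\le2\sum\omega_hu^\top y_h$, and Cauchy--Schwarz gives the first claim. Summing the second form gives the other.
\end{proof}

\begin{lemma}[Contraction and correlation]\label{lem:corr}
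Suppose also that $\mu I\preceq\E[\phi_h\phi_h^\top\mid\F_{h-1}]\preceq I$, that $\eta\le1$, and that $\eta L=8\mu^{-3}\log(1/\gamma)$ with $\gamma\le1/e$. Let $u$ be determined before the run.
\begin{enumerate}
\item[(a)] At a step with target $y_h=0$, we have $\E_0\|q_h\|^2\le(1-\eta\mu)\E_0\|q_{h-1}\|^2$.
\item[(b)] In the run defining $g$, if $u\in W^\perp$, then
\[
\E_0\|q_{2L}\|\le\gamma\eta L\|u\|\qquad\text{and}\qquad\E_0\sum_{h\le2L}\omega_h\,\phi_h^\top u\ge\frac{\mu L}4\|u\|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:energy}, since $q_{h-1}^\top z_h=q_{h-1}^\top\phi_h$. With Lemma~\ref{lem:energy}(b), it gives $\E_0\|q_{2L}\|^2\le e^{-\mu\eta L}\eta L\|u\|^2$, which implies the first claim in (b).

Put $e_L=\E_0\|q_L\|^2$. For $h\le L$, we have $\omega_h=(u-q_{h-1})^\top\phi_h$ with $u\perp q_{h-1}$, so $\E_0\omega_h^2\ge\mu\|u\|^2$. Summing \eqref{eq:energy} gives
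\[
\E_0\sum_{h\le L}\omega_h\phi_h^\top u\ge\frac{\mu L}2\|u\|^2+\frac{e_L}{2\eta}.
\]
For $h>L$, we have $\omega_h=-q_{h-1}^\top\phi_h$. By Cauchy--Schwarz and (a),
\[
\Big|\E_0\sum_{h>L}\omega_h\phi_h^\top u\Big|\le\|u\|\sqrt{e_L}\sum_{j\ge0}(1-\eta\mu)^{j/2}\le\frac{2\|u\|\sqrt{e_L}}{\eta\mu}\le\frac{e_L}{2\eta}+\frac{2\|u\|^2}{\eta\mu^2}.
\]
The terms in $e_L$ cancel, and $2/(\eta\mu^2)\le\mu L/4$.
\end{proof}

\begin{lemma}[Moments and tails]\label{lem:mom}
Let Assumption~\ref{as:overlap} hold and $\|\beta\|\le1$. Let $\mu=1/(2\kappa)$, let $\eta L$ be as in Lemma~\ref{lem:corr}, and suppose that $m\ge\max\{1,\dim W\}$ and $\eta m\le\mu$. Put $s=\E\|\beta_\perp\|^2$ and $\bar s=s+\gamma^2$.
\begin{enumerate}
\item[(a)] $\E_0\xi_b=0$ and $\E_0\xi_g=0$. Also $\E\xi_b\xi_b^\top\preceq\sigma^2\eta P$ and $\E\xi_g\xi_g^\top\preceq(4\sigma^2/L)I$.
\item[(b)] $\E\|\bar b-P\beta\|^2\lesssim\bar s$.
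\item[(c)] $\E\|P_S\bar g\|^2\lesssim\bar s$ for every fixed subspace $S\subseteq W^\perp$ with $\dim S\le L$.
\item[(d)] $\E\,g^\top\beta_\perp\ge\mu s/4-\gamma\sqrt s$.
\item[(e)] For $t\ge1$, with probability at least $1-Cde^{-t}$, we have $\|b\|^2\le C\eta(L+m\sigma^2)t$ and $\|g\|^2\le C(1+\sigma^2d/L)t^2$.
\end{enumerate}
The claims about $b$ also hold for $b'$.
\end{lemma}
\begin{proof}
\textbf{Discarded steps.} For a unit $u$, discarding steps lowers the conditional mean of $(u^\top\phi_h)^2$ by at most $\eta\E[(u^\top\phi_h)^2\|P\phi_h\|^2\mid\F_{h-1}]\le\eta m\le\mu$. The upper bounds and the noise condition are preserved. So Lemmas~\ref{lem:energy} and~\ref{lem:corr} apply.

\textbf{Products.} Let $\Pi_{a,t}=P(I-\eta z_{a+1}z_{a+1}^\top)\cdots(I-\eta z_{a+t}z_{a+t}^\top)$, so that $\|\Pi_{a,t}\|\le1$. For a unit $u\in W$, the vector $\Pi_{a,t}^\top u$ evolves like $q_h$ with zero targets. Put $p=\mu/\eta\ge m$. If $q_{h-1}\ne0$, then \eqref{eq:energy} gives $\|q_h\|^{2p}\le\|q_{h-1}\|^{2p}e^{-\mu X}$ with $X=(q_{h-1}^\top\phi_h)^2/\|q_{h-1}\|^2$. Moreover,
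\[
\E[e^{-\mu X}\mid\F_{h-1}]\le1-\mu^2+\mu^2/2\le e^{-\mu^2/2}.
\]
A $\frac12$-net of the unit sphere of $W$, of size at most $5^m$, now gives $\E[\|\Pi_{a,t}\|^{2p}\mid\F_a]\le4^p5^me^{-\mu^2t/2}$. By Jensen's inequality,
\begin{equation}\label{eq:prod}
\E[\|\Pi_{a,t}\|^2\mid\F_a]\le20e^{-\mu\eta t/2}.
\end{equation}
For $t=L$, this is at most $20\gamma^2$.

\textbf{Designs.} For a unit $u$, Assumption~\ref{as:overlap} gives $\E_0\exp(\|\Phi u\|^2)\le e^L$. A net argument gives
\begin{equation}\label{eq:design}
\Pr\big(\|\Phi P_S\|^2>4(L+2\dim S+t)\big)\le e^{-t}.
\end{equation}

\textbf{(a)} The weight $w_h$ is a function of $\phi_1,\dots,\phi_h$, so both sums are martingales. Lemma~\ref{lem:energy} bounds their variances in each direction.

\textbf{(b)} In \eqref{eq:b}, $Q_a=-\Pi_{0,a}$, so $\E\|Q_L\beta\|^2\le20\gamma^2$. Cut the block into segments $I_0,I_1,\dots$ of length $\lceil1/\eta\rceil\le2/\eta$, where $I_j$ starts after step $a_j=j\lceil1/\eta\rceil$. Lemma~\ref{lem:energy}(a) and Cauchy--Schwarz give
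\[
\Big\|\eta\sum_{h\in I_j}w_hv_h\Big\|^2\le\|\Pi_{0,a_j}\|^2\,\eta\sum_{h\in I_j}v_h^2 .
\]
Condition on $\F_{a_j}$ and then on $\F_0$. By \eqref{eq:prod}, the right side has mean at most $40e^{-\mu j/2}s$. Sum over $j$ using Minkowski's inequality.

\textbf{(c)} For a unit $u\in S$, we have $q_{2L}=\Pi_{L,L}^\top q_L$. Let $v=(v_1,\dots,v_{2L})$. By \eqref{eq:g}, Lemma~\ref{lem:energy}(b) and $\eta L\ge1$,
\begin{equation}\label{eq:gbar}
\|P_S\bar g\|\le\frac{\|\Phi P_S\|}{\sqrt L}\Big(\|\Pi_{L,L}\|+\frac{2\|v\|}{\sqrt L}\Big).
\end{equation}
Bound \eqref{eq:design} holds conditionally on the past, so $\E_0\|\Phi P_S\|^4\le CL^2$. Also $\E_0\|v\|^4\le4L^2\|\beta_\perp\|^4$. Apply \eqref{eq:prod} to the first term and Cauchy--Schwarz to the second.

\textbf{(d)} Apply Lemma~\ref{lem:corr}(b) to \eqref{eq:g} with $u=\beta_\perp$, and use (a).

\textbf{(e)} For weights $c_h$ determined by $(\F_{h-1},\phi_h)$, the exponential supermartingale bound gives
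\[
\Pr\Big(\Big|\sum c_h\epsilon_h\Big|>\sigma\sqrt{2xt},\ \sum c_h^2\le x\Big)\le2e^{-t}.
\]
Apply this in orthonormal bases of $W$ and $W^\perp$. By Lemma~\ref{lem:energy}, we can take $x=\eta$ for $\xi_b$. For $\xi_g$, we can take $x=8t/L$ on the event $\|\Phi u\|^2\le2Lt$, which has probability at least $1-e^{-t}$. Thus $\|\xi_b\|^2\le2m\sigma^2\eta t$ and $\|\xi_g\|^2\le16\sigma^2dt^2/L$.

Lemma~\ref{lem:energy}(a) gives $\|\bar b\|^2\le\eta\sum_{h\le L}(\phi_h^\top\beta)^2$. Both this sum and $\|v\|^2$ are at most $3Lt$, except with probability $2e^{-t}$. Finally, bound $\bar g$ by \eqref{eq:gbar} and \eqref{eq:design} with $S=W^\perp$. Neither of these uses $\dim S\le L$.
\end{proof}

\section{Proofs for COLD}\label{app:cold}

\subsection{One round}

Write $s(W)=\E\|(I-P_W)\beta\|^2$. The next lemma is a deterministic statement about a trajectory law and three matrices.

\begin{lemma}[Progress]\label{lem:round}
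Consider a trajectory law satisfying Assumptions~\ref{as:overlap} and~\ref{as:cover}, with moments $M_{bb}=\E bb^\top$, $M_{gb}=\E gb^\top$ and $M_{gg}=\E gg^\top$. Suppose that $m\ge\max\{\dim W,1/(\alpha\tau)\}$, that $\sigma^2\eta m\le\mu$, and that $\gamma^2\le\tau$. Suppose that the batch averages satisfy
\begin{equation}\label{eq:good}
\max\big\{\|\hat M_{gg}-M_{gg}\|,\ \|\hat M_{gb}-M_{gb}\|_F,\ \|\hat M_{bb}-M_{bb}\|_F\big\}\le\gamma\sqrt\tau .
\end{equation}
If $C_1$ is large enough, then $V$ and the updated subspace $W^+$ satisfy
\[
\dim V\le\frac{s(W)+\gamma^2}{\alpha\tau},\qquad s(W^+)\le\Big(1-\frac{\alpha\mu}4\Big)s(W)+\gamma^2 .
\]
\end{lemma}

\begin{proof}
Constants hidden in $\lesssim$ do not depend on $C_1$. The hypotheses give $\sigma^2\eta\le\tau$, $L\ge8m\ge k$ and $4\sigma^2/L\le\tau/2$. Let $s=s(W)$ and $\bar s=s+\gamma^2\le2$.

\textbf{Step 1: Few directions are added.} We have $V\subseteq W^\perp$, and $u^\top M_{gg}u\ge2\tau$ for unit $u\in V$. For $S\subseteq V$ with $\dim S\le L$, Lemma~\ref{lem:mom}(a,c) gives
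\[
2\tau\dim S\le\E\|P_Sg\|^2\le2\E\|P_S\bar g\|^2+\tau\dim S\le\bar s/\alpha+\tau\dim S .
\]
So $\dim S\le\bar s/(\alpha\tau)<L$, and hence the same bound holds for $V$. The remaining part $g'=(I-P_V)g$ satisfies
\begin{equation}\label{eq:flat}
\E g'g'^\top\preceq4\tau I .
\end{equation}

\textbf{Step 2: The regression is stable.} Let $R=M_{bb}+\rho I$, and put
\[
K=(I-P_V)M_{gb}R^{-1},\qquad\hat K=(I-P_V)\hat M_{gb}(\hat M_{bb}+\rho I)^{-1}.
\]
Every scalar random variable $X$ satisfies $\|R^{-1/2}\E[Xb]\|^2\le\E X^2$. With \eqref{eq:flat}, this gives $\|KR^{1/2}\|\le2\sqrt\tau$, so $\|K\|\le2\alpha$. By Lemma~\ref{lem:mom}(a), $M_{gb}=\E\bar gb^\top$. Its column space $S$ lies in $W^\perp$ and has dimension at most $m$. The same inequality gives
\begin{equation}\label{eq:K}
\E\|Kb\|^2+\rho\|K\|_F^2=\|KR^{1/2}\|_F^2\le\E\|P_S\bar g\|^2\lesssim\bar s .
\end{equation}
By Lemma~\ref{lem:mom}(a,b), every fixed matrix $X$ satisfies
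\begin{equation}\label{eq:X}
\E\|X(b-P\beta)\|^2\lesssim\tau\|X\|_F^2+\|X\|^2\bar s .
\end{equation}
Thus $\E\|K(b-P\beta)\|^2\lesssim\alpha^2\bar s$. Next,
\[
\hat K-K=\big[(I-P_V)(\hat M_{gb}-M_{gb})-K(\hat M_{bb}-M_{bb})\big](\hat M_{bb}+\rho I)^{-1}.
\]
So $\|\hat K-K\|_F\le2\gamma\sqrt\tau/\rho=2\gamma/\sqrt\lambda$, and Assumption~\ref{as:cover} gives $\E\|(\hat K-K)P\beta\|^2\le4\kappa^2\gamma^2$. Therefore
\begin{equation}\label{eq:e}
\E\|\hat KP\beta-Kb\|^2\lesssim\alpha^2\bar s+\gamma^2 .
\end{equation}

\textbf{Step 3: The regression points the right way.} For a random vector $y$, let $\fit(y)=\E[yb^\top]R^{-1}b$ be its ridge regression on $b$. This map is linear. If $y$ takes values in a fixed subspace, so does $\fit(y)$. For every matrix $X$,
\begin{equation}\label{eq:ridge}
\E\|y-\fit(y)\|^2\le\E\|y-Xb\|^2+\rho\|X\|_F^2 .
\end{equation}
Writing both sides as traces shows that $\E\,\beta_\perp^\top Kb=\E\,g'^\top\fit(\beta_\perp)$.

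Let $u_1,\dots,u_k$ be an orthonormal basis of $\U$ made of eigenvectors of $P_\star PP_\star$. The vectors $Pu_i$ are mutually orthogonal, and so are the vectors $(I-P)u_i$. Put $t_i=\|(I-P)u_i\|$. Assumption~\ref{as:cover} gives $\sum_it_i^2\le s/\lambda$. Split
\[
\beta_\perp=\sum_i(u_i^\top\beta)(I-P)u_i=\beta_{\rm near}+\beta_{\rm far},
\]
where the first part collects the indices with $t_i\le\alpha$.

The far part lies in a fixed subspace of dimension at most $s/(\alpha^2\lambda)$, and has second moment at most $s$. By \eqref{eq:flat}, and \eqref{eq:ridge} with $X=0$,
\[
\big|\E\,g'^\top(\beta_{\rm far}-\fit(\beta_{\rm far}))\big|\le\sqrt{\frac{4\tau s}{\alpha^2\lambda}}\,\sqrt s=2\alpha s .
\]
The near part equals $DP\beta$, where $D=\sum_{t_i\le\alpha}(I-P)u_i(Pu_i)^\top/\|Pu_i\|^2$. The singular values of $D$ are $t_i/\sqrt{1-t_i^2}$, so $\|D\|^2\le2\alpha^2$ and $\|D\|_F^2\le2s/\lambda$. By \eqref{eq:ridge} and \eqref{eq:X} with $X=D$,
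\[
\E\|\beta_{\rm near}-\fit(\beta_{\rm near})\|^2\lesssim(\tau+\rho)s/\lambda+\alpha^2\bar s\lesssim\alpha^2\bar s .
\]
This residual is determined by the end of block 1, so it is uncorrelated with $\xi_g$. It also lies in $(I-P)\U$. Lemma~\ref{lem:mom}(c), with $S=(I-P_V)(I-P)\U$, gives
\[
\big|\E\,g'^\top(\beta_{\rm near}-\fit(\beta_{\rm near}))\big|\lesssim\alpha\bar s .
\]
Let $s_V=\E\|P_V\beta\|^2$. We have $\E g'^\top\beta_\perp=\E g^\top\beta_\perp-\E\bar g^\top P_V\beta$. Apply Lemma~\ref{lem:mom}(d), and Lemma~\ref{lem:mom}(c) with $S=V$. Collecting terms,
\begin{equation}\label{eq:align}
\E\,\beta_\perp^\top Kb\ge\frac\mu4s-\gamma\sqrt s-\kappa^C\big(\sqrt{\bar ss_V}+\alpha\bar s\big).
\end{equation}

\textbf{Step 4: Contraction.} The vector $P\beta+\alpha\hat KP\beta+P_V\beta$ lies in $W^+$, and the range of $K$ is orthogonal to $V$. By \eqref{eq:K}, \eqref{eq:e} and \eqref{eq:align}, for some $c$ with $1\le c\le\kappa^C$,
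\begin{align*}
s(W^+)&\le\E\|(I-P_V)\beta_\perp-\alpha\hat KP\beta\|^2\\
&\le s-s_V-\frac{\alpha\mu}2s+c\alpha\big(\alpha\bar s+\gamma\sqrt s+\sqrt{\bar ss_V}\big)\\
&\le\Big(1-\frac{\alpha\mu}2\Big)s+\frac{\gamma^2}2+2c^2\alpha^2\bar s .
\end{align*}
The last line uses $c\alpha\sqrt{\bar ss_V}\le s_V+c^2\alpha^2\bar s/4$ and $c\alpha\gamma\sqrt s\le\gamma^2/2+c^2\alpha^2s/2$. Choose $C_1$ so that $2c^2\alpha\le\mu/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cold}}

Now $C_1$ is fixed, and hidden constants may depend on it. Let $m=\lceil49/(\alpha^3\mu^2\tau)\rceil\lesssim k$. For large $C_2$ we have $\gamma^2\le\tau$, and the condition on $H$ gives $\sigma^2\eta m\le\mu$.

\textbf{Concentration.} Fix a batch, of size $n$, and condition on the earlier batches. Then $W$ is fixed. Suppose that $\dim W\le m$. Let $\E_i$ denote expectation for trajectory $i$ given $\F_{i-1,H}$. The average of these $n$ conditional laws satisfies our assumptions, with the same law of $\beta$, once the mixture index is included in $\F_0$. We take $M_{bb}$, $M_{gb}$ and $M_{gg}$ to be its moments. This average law is random, but Lemma~\ref{lem:round} applies to each of its realizations.

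We use the matrix Freedman inequality \cite{tropp}. For $d_1\times d_2$ martingale differences with $\|X_i\|\le r$ and $\|\E_iX_iX_i^\top\|,\|\E_iX_i^\top X_i\|\le v$, it states that
\[
\Pr\Big(\Big\|\sum_{i\le n}X_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(\frac{-x^2/2}{nv+rx/3}\Big).
\]
Let $d_0=1+\sigma^2d/L$. In this paragraph, $\tO$ also hides powers of $\kappa$. Replace the products $gg^\top$, $gb^\top$, $bb^\top$ and $bb'^\top$ by zero when a bound in Lemma~\ref{lem:mom}(e) fails at $t=C\log(\kappa\sigma dn/(\gamma\delta))$. With probability at least $1-\delta/(2J+2)$, no product in the batch is changed. By Cauchy--Schwarz and the same tail bound, each conditional mean changes by at most $\gamma\sqrt\tau/2$ in Frobenius norm. The truncated $gg^\top$ has norm $\tO(d_0)$. Its conditional second moment is also $\tO(d_0)$, since $\|\E_igg^\top\|\lesssim1$ by Lemma~\ref{lem:mom}(a,c). The other truncated products, viewed as column vectors, have norm $\tO(\sqrt{d_0})$. So all four averages deviate by $\tO(\sqrt{d_0/n}+d_0/n)$. This is at most $\gamma\sqrt\tau/2$ once $n$ exceeds a quantity of order $\tO(d_0/(\tau\gamma^2))=\tO(d_0k^2/\Delta^2)$, which the condition on $N$ ensures.

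Thus, with probability at least $1-\delta$, every batch that starts with $\dim W\le m$ satisfies \eqref{eq:good}, along with the same Frobenius bound for $bb'^\top$. We work on this event.

\textbf{The iteration.} Let $W_j$ be the subspace after $j$ rounds. By induction and Lemma~\ref{lem:round}, for $j\le J$,
\[
s(W_j)\le\Big(1-\frac{\alpha\mu}4\Big)^j+\frac{4\gamma^2}{\alpha\mu},\qquad
\dim W_j\le\sum_{i<j}\frac{s(W_i)+\gamma^2}{\alpha\tau}\le\frac{4+5J\gamma^2}{\alpha^2\mu\tau}\le m .
\]
Here we used $J\gamma^2\le9/(\alpha\mu)$. The final subspace therefore has $\bar s\le6\gamma^2/(\alpha\mu)$, which is at most $1/k$ for large $C_2$.

\textbf{The last batch.} By Lemma~\ref{lem:mom}(a),
\[
\E bb'^\top=P\Lambda P+\E[(\bar b-P\beta)\beta^\top]P+\E[b(\bar b'-P\beta)^\top].
\]
Random vectors satisfy $\|\E XY^\top\|_F^2\le\E\|X\|^2\,\|\E YY^\top\|$. We have $\|\Lambda\|\le\kappa/k$, and Lemma~\ref{lem:mom}(a,b) gives $\|M_{bb}\|\lesssim1/k$. Also $\|\Lambda-P\Lambda P\|_F\le2\|\E\beta_\perp\beta^\top\|_F$. Hence the symmetrized average $\hat M$ satisfies
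\[
\|\hat M-\Lambda\|_F\lesssim\sqrt{\bar s/k}+\gamma\sqrt\tau\lesssim\gamma/\sqrt k .
\]
The matrix $\Lambda$ has rank $k$, and its $k$th eigenvalue is at least $\lambda$. The Davis--Kahan theorem \cite[Theorem 2]{yu} gives $\|\hat P-P_\star\|_F\le2\sqrt2\|\hat M-\Lambda\|_F/\lambda\lesssim\gamma\sqrt k$. This is at most $\Delta$ for large $C_2$. Each step of \eqref{eq:rec} costs $O(d^2)$, which gives the running time. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Take $\gamma=\kappa^{-C}\Delta^2/(\sigma k)$ and $m=2k$, and define $\eta$ as before. The condition on $H$ gives $\eta m\le\mu$. Let $\FF$ be a family of $k$-dimensional subspaces whose projectors form a $\gamma$-net in operator norm, with $\log|\FF|\le d^2\log(3/\gamma)$. Let $F_0\in\FF$ be closest to $\U$. For $F,F'\in\FF$, compute $b$ and $b'$ relative to $W=F+F'$, and let $Z(F,F')$ be the average of $b^\top(I-P_F)b'$ over the log. Return the $\hat F$ that minimizes $\max_{F'}Z(F,F')$.

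If $F_0\in\{F,F'\}$, then $\|\beta_\perp\|\le\gamma$. By Lemma~\ref{lem:mom}(a,b), $\E\|b\|^2\lesssim\sigma^2$, and the expansion of $\E bb'^\top$ above shows that each summand has conditional mean within $\kappa^C\sigma\gamma$ of $s(F)$. Truncate using Lemma~\ref{lem:mom}(e) and apply Azuma's inequality. For polynomial $N$, with probability at least $1-\delta$, all such pairs satisfy $|Z(F,F')-s(F)|\lesssim\sigma\gamma$. Since $Z(\hat F,F_0)\le\max_{F'}Z(F_0,F')$ and $s(F_0)\le\gamma^2$, we get $s(\hat F)\lesssim\sigma\gamma$. Finally, $\|P_{\hat F}-P_\star\|_F^2\le2s(\hat F)/\lambda\le\Delta^2$. \qed

\section{Proof of the Regret Bound}\label{app:online}

If $B\Delta\ge1$, the bound is trivial. Otherwise, work on the event of Theorem~\ref{thm:cold}. The rewards are linear in $\psi$, with parameter
\[
\vartheta=\hat P\beta_\star+\frac{\sigma\sqrt k}{\Delta}(I-\hat P)\beta_\star,\qquad\|\vartheta\|^2\le2\sigma^2k .
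\]
Within an epoch, let $V_t=I+\sum_{i<t}\psi_i\psi_i^\top$. The determinant of $V_t$ is at most the product of the determinants of its diagonal blocks on the range and kernel of $\hat P$. Using $\log\det(I+X)\le\operatorname{tr}X$ on the second block,
\[
\log\det V_t\le k\log(1+TB^2)+\frac{T_0B^2\Delta^2}{\sigma^2k}\le\Gamma:=k\log(1+TB^2)+2k .
\]
By \cite[Theorem 2]{abbasi}, with probability at least $1-\delta/T$, the ridge estimates in the epoch satisfy
\[
\|\hat\vartheta_t-\vartheta\|_{V_t}\le r:=\sigma\sqrt{2k}+\sigma\sqrt{\Gamma+2\log(T/\delta)} .
\]
LinUCB uses this radius. By optimism, the regret in round $t$ is at most $2r\min\{1,\|\psi_t\|_{V_t^{-1}}\}$. By \cite[Lemma 11]{abbasi}, $\sum_t\min\{1,\|\psi_t\|_{V_t^{-1}}^2\}\le2\Gamma$. So each epoch costs at most $2r\sqrt{2\Gamma T_0}$. There are at most $2T/T_0$ epochs, for a total of $\tO(\sigma kT/\sqrt{T_0})=\tO(\sigma k\sqrt T+B\Delta T)$. For the last claim of Theorem~\ref{thm:online}, take $\Delta=\min\{1,\sigma k/(B\sqrt T)\}$. \qed

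\section{Proofs of the Lower Bounds}\label{app:lower}

Write features as $\phi=a/2$ with $a\in\{\pm1\}^d$. For uniform $a$ and a unit $u$, we have $\E(u^\top\phi)^2=1/4$ and $\E\exp((u^\top\phi)^2)\le\sqrt2$. So any policy within $5\%$ of uniform satisfies Assumption~\ref{as:overlap} with $\kappa=5$.

\subsection{Instances with identical logs}

\textbf{Users.} Let $p=k-1$ and $\chi=(320kH^2)^{-1}e^{-H/(k-2)}$. Since $H\le ke^{H/k}$ and $k-2\ge k/3$, we have $\chi^2\ge\Delta_H$. Instances are indexed by vectors $u$ supported on the last $d-k$ coordinates, with $\|u\|_1\le\chi^2$. Draw $i$ uniformly from $\{1,\dots,k\}$, and independently draw $\zeta$ uniformly from $\{\pm\chi e_2,\dots,\pm\chi e_k\}$. Set
\[
\theta=\tfrac12e_i+\zeta,\qquad\beta=\theta+2\theta_1u .
\]
The latent subspace is spanned by $e_1+2u,e_2,\dots,e_k$. The nonzero eigenvalues of $\Lambda$ lie in $[1/(4k),1/k]$, so Assumption~\ref{as:cover} holds.

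We view $\zeta$ as a vector in $\R^p$. For an action $a$, write $z=(a_2,\dots,a_k)$ and $y=2\theta_1a^\top u$. Then $|y|\le\chi^2$, and $y$ does not depend on $\zeta$. The reward is $\pm1$, with mean
\[
\tfrac14a_i+\tfrac12(z^\top\zeta+y)\in[-\tfrac12,\tfrac12].
\]
Its noise is $1$-subgaussian by Hoeffding's lemma.

\textbf{The behavior policy.} We define the policy one step at a time. Let $\pi$ be the conditional law of $\zeta$ given $i$ and the trajectory so far, with mean $m$ and covariance $S$. The next action is $a$ with probability
\[
2^{-d}\big(1+(\zeta-m)^\top S^{-1}\psi(a)\big),\qquad\text{where}\quad\psi(a)=\frac{m-zz^\top m}{p-1}-\frac{yz}p .
\]
Under uniform $a$, we have $\E zz^\top=I$ and $\E yz=0$. So $\psi$ averages to zero, and these numbers sum to one. We check positivity below.

\textbf{The law of the log.} Averaging over $\zeta\sim\pi$ shows that $a$ is uniform given $i$ and the past. Observing $a$ multiplies $\pi(\zeta)$ by $1+(\zeta-m)^\top S^{-1}\psi(a)$. The mean of $\zeta$ becomes
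\[
m'=m+\psi(a)=\frac p{p-1}\Big(I-\frac{zz^\top}p\Big)m-\frac{yz}p .
\]
Since $\|z\|^2=p$, we get $z^\top m'=-y$. So the reward has mean $a_i/4$ given $i$, the past and $a$. This determines the law of the trajectory, and that law does not involve $u$.

\textbf{Validity.} We show by induction that all masses of $\pi$ stay above half their initial values, and that $\|m\|\le3\chi^2He^{H/(k-2)}$. The first property gives $S\succeq\frac{\chi^2}{2p}I$. Since $\|I-zz^\top\|=p-1$, the second gives $\|\psi(a)\|\le\|m\|+\chi^2\le4\chi^2He^{H/(k-2)}$. Hence
\[
|(\zeta-m)^\top S^{-1}\psi(a)|\le2\chi\cdot\frac{2p}{\chi^2}\cdot4\chi^2He^{H/(k-2)}\le\frac1{20H}.
\]
So the policy is valid at this step, and within $5\%$ of uniform. Observing the reward $r$ then multiplies the mass of $\zeta$ by
\[
1+\frac{r\,z^\top(\zeta-m')}{2+ra_i/2}.
\]
As $|z^\top(\zeta-m')|\le2\chi$, this factor is within $2\chi\le1/(20H)$ of $1$, and it moves the mean by at most $2\chi^2$. Thus one step turns $\|m\|$ into at most $\frac p{p-1}\|m\|+3\chi^2$. Starting from $m=0$, this gives the claimed bound for $H$ steps. Each mass keeps at least a fraction $(1-\frac1{20H})^{2H}\ge0.9$ of its initial value. This completes the induction.

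\subsection{Proof of Theorem~\ref{thm:lower}(i)}

The projectors for $u=\pm\Delta_He_d$ are at Frobenius distance $4\sqrt2\Delta_H/(1+4\Delta_H^2)>2\Delta_H$. Their logs have the same law, which proves the estimation claim.

For regret, we follow the hypercube argument of \cite[Chapter 24]{ls}. Let $t=\min\{\Delta_H/(d-k),1/(2\sqrt T)\}$. Give $u$ independent uniform entries in $\{\pm t\}$ on the last $d-k$ coordinates, and let $\beta_\star=\frac12e_1+\chi e_2+u$. In each round, every such coordinate on which the action has the wrong sign adds $t$ to the regret.

Flipping one coordinate of $u$ leaves the law of the log unchanged and moves each online mean by $t$. Two $\pm1$ variables whose means lie in $[-\frac12,\frac12]$ and differ by $t$ have KL divergence at most $\frac43t^2$. So the two full interactions have divergence at most $\frac13$, and total variation distance below $\frac12$. Each sign is therefore wrong with probability at least $\frac14$ in each round. The average regret is at least $(d-k)tT/4$, as required. \qed

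\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

We use Assouad's method. Let $t^2=\min\{k\sigma^2/(NH),1/(k(d-k))\}$, and draw $X$ uniformly from $\{\pm t\}^{(d-k)\times k}$, so that $\|X\|_F\le1$. Users have $\beta=\frac12(e_i,Xe_i)$ with $i$ uniform, so Assumption~\ref{as:cover} holds. Let $P_X$ be the projector onto their span. Even if $i$ is revealed, the logs for two matrices differing in one entry have KL divergence $NHt^2/(8k\sigma^2)\le\frac18$. So any guess of an entry is wrong with probability at least $\frac38$. Hence, with probability at least $\frac14$, at least an eighth of the entries are guessed wrongly.

The identity
\[
X-X'=\begin{pmatrix}-X'&I\end{pmatrix}(P_X-P_{X'})\begin{pmatrix}I\\X\end{pmatrix}
\]
gives $\|X-X'\|_F\le2\|P_X-P_{X'}\|_F$. Given $\hat P$, guess the $\hat X$ whose projector is closest to it. Then $\|\hat P-P_X\|_F^2\ge\|\hat X-X\|_F^2/16$. With probability at least $\frac14$, this is at least $t^2k(d-k)/32$. \qed

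\section{Proof for General Function Classes}\label{app:general}

Let $\varphi$ be an orthonormal basis of $F_\star$. For $\nu$-almost every $(x,a)$,
\[
1\ge\E f(x,a)^2\ge\lambda\|\varphi(x,a)\|^2 .
\]
Discard the members of $\FF$ whose orthonormal bases violate the bound $\|\varphi\|^2\le1/\lambda$. Set $\mu=\kappa^{-2}$, $\gamma^2=10^{-4}\mu^2\lambda\Delta^2$ and $\ell=\eta L=8\mu^{-3}\log(1/\gamma)$. The condition on $H$ gives $\eta\le10^{-4}\mu^2\lambda$.

\textbf{The estimator.} For a pair $(F,F')$, let $\phi$ evaluate an orthonormal basis of $F+F'$, and divide features and rewards by $\sqrt\kappa$. Then Lemmas~\ref{lem:energy} and~\ref{lem:corr} apply to both $W=F$ and $W=F'$, and no step is discarded. Compute $b$ relative to $F'$ and $g$ relative to $F$, and put
\[
u=(I-P_F)b,\qquad Y=u^\top g,\qquad Z=Y-\tfrac\mu8\|u\|^2 .
\]
Let $\hat Z(F,F')$ be the average of $Z$ over the log. Return the $\hat F$ that minimizes $\max_{F'}\hat Z(F,F')$.

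We only need to analyze pairs that include $F_\star$. For these, the linear model holds, with $\beta$ the coordinate vector of $f$. As before, $\E$ refers to the average of the conditional laws of the trajectories. Let $U=\E\|u\|^2$.

\textbf{If $F=F_\star$.} Here $v_h=0$ in \eqref{eq:g}, so Lemma~\ref{lem:corr}(b) gives $\E Z\le-\frac\mu8U+\gamma\sqrt U$.

\textbf{If $F'=F_\star$.} Let $\beta_\perp=(I-P_F)\beta$, $s=\E\|\beta_\perp\|^2$ and $\Psi=\|(I-P_F)P_{F_\star}\|_F^2\le s/\lambda$. By \eqref{eq:b}, $u-\beta_\perp=(I-P_F)(Q_L\beta+\xi_b)$. Apply Lemmas~\ref{lem:energy}(a) and~\ref{lem:corr}(a) to an orthonormal basis of $F^\perp$ to get
\[
\E\|u-\beta_\perp\|^2\le2(\gamma^2+\eta)\Psi\le(\mu/50)^2s .
\]
Hence $s\le(50/49)^2U$ and $\E\|u-\beta_\perp\|^2\le(\mu/49)^2U$. In \eqref{eq:g}, write $v_h=\phi_h^\top u+\phi_h^\top(\beta_\perp-u)$. By Lemma~\ref{lem:corr}(b), Lemma~\ref{lem:energy}(b) and Cauchy--Schwarz,
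\[
\E Y\ge\frac\mu4U-3\sqrt{U\,\E\|u-\beta_\perp\|^2}-\gamma\sqrt U\ge\frac{3\mu}{16}U-\gamma\sqrt U .
\]
So $\E Z\ge\frac\mu{16}U-\gamma\sqrt U$.

\textbf{Concentration.} Rewards are bounded by $1$, so Lemma~\ref{lem:energy} gives $\|u\|^2\le\|b\|^2\le\ell$ and $Y^2\le8\|\Phi u\|^2/L$. Since $u=b-P_Fb$, we also have $|u^\top\phi_h|\le2\sqrt{\ell/\lambda}$. Therefore $|Z|\le7\ell/\sqrt\lambda$ and $\E Z^2\le17\ell U$.

For martingale differences with $|X_i|\le r$ and a fixed $t\in(0,1/r]$, Freedman's inequality \cite{beygelzimer} gives $\sum_iX_i\le t\sum_i\E_iX_i^2+\log(1/\delta')/t$ with probability at least $1-\delta'$. Take $t=\mu\sqrt\lambda/(C\ell)$. With probability at least $1-\delta$, all pairs that include $F_\star$ satisfy
\[
|\hat Z-\E Z|\le\frac\mu{64}U+e_0,\qquad e_0=\frac{C\ell\log(4|\FF|/\delta)}{\mu\sqrt\lambda\,N}.
\]
Also $\gamma\sqrt U\le\frac\mu{64}U+16\gamma^2/\mu$. With $e_1=e_0+16\gamma^2/\mu$, we obtain
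\[
\hat Z(F_\star,F')\le e_1\quad\text{for all }F',\qquad\hat Z(F,F_\star)\ge\frac\mu{32}U-e_1\quad\text{for all }F .
\]
By the choice of $\hat F$, the pair $(\hat F,F_\star)$ has $U\le64e_1/\mu$. So $\Psi\le2U/\lambda\le128e_1/(\mu\lambda)$, which is at most $\Delta^2$ by the choice of $\gamma$ and the condition on $N$. This proves Theorem~\ref{thm:general}. \qed

\end{document}
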